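# Testing if rounding and the limit order book account for all of the market microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the observed price is the sum of a continuous efficient price, a linear function of i.i.d. limit order book variables and an i.i.d. residual noise, rounded to a tick $\tau$. We test for the residual noise from $n$ regular observations, when $\tau$ is fixed or shrinks polynomially more slowly than $n^{-1/2}$. If the order book term has a regular density modulo the tick, our test detects every residual variance of larger order than $\tau/(n\sqrt{\log n})$. For Gaussian noise and exogenous drift and volatility, we prove local asymptotic mixed normality at this rate, with an explicit information, and show that the test attains the conditional power envelope. In a Brownian model with small Gaussian noise, a shrinking tick and discrete order book variables, the detection boundary is $\tau^{1/2}n^{-5/4}$ instead.

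## 1 Introduction

At high frequency, transaction prices depart from the efficient price. The difference, called market microstructure noise, biases realized volatility. Much of it can be read from the limit order book (LOB). Li, Xie and Zheng (2016) and Chaker (2017) model it as a parametric function of variables such as the trade sign and the volume. Clinet and Potiron (2019), hereafter CP, give Hausman tests of the hypothesis that nothing else is left, building on Aït-Sahalia and Xiu (2019). Model selection and plug-in estimation are developed in Clinet and Potiron (2021a, 2021b).

In the data of CP, this hypothesis is rejected for three stocks out of thirty-one, and all three have a large tick. This suggests our question: **when residual noise is found, can we tell whether it is anything more than rounding?** An additive model cannot answer it, since it does not put prices on a grid. We therefore consider

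$$Z_i=\big[\underbrace{X_{t_i}}_{\text{efficient price}}+\underbrace{\theta_0^\top Q_i}_{\text{explicative part}}+\underbrace{a\,e_i}_{\text{residual noise}}\big]_\tau ,\tag{1.1}$$

where $[x]_\tau=\tau\lfloor x/\tau+1/2\rfloor$, and we test $\mathcal H_0:a=0$.

A first idea is to compare the estimated residual variance with $\tau^2/12$. Suppose that $\theta_0$ is known and that the rounding errors are i.i.d. uniform. Even then, quasi-likelihood estimation at a fixed tick resolves only differences of order $n^{-1/2}$ (Theorem 4.1 in CP). Without rounding, the order near zero is $n^{-3/2}$ (Theorem 3.1 in CP).

Our first contribution is a test that detects variances of order

$$r_n=\frac{\tau}{n\sqrt{\log(n\tau^2)}},$$

provided that the explicative part has a regular density modulo the tick. The test requires no knowledge of $\theta_0$, of this density or of the noise distribution. It allows stochastic volatility, within known bounds, and leverage.

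The logarithm arises as follows. Once the explicative part is subtracted, each observation locates the price in an interval of length $\tau$. Two such intervals are informative about $a$ when they barely overlap or barely miss each other. At lag $k$ there are about $k/\tau^2$ such pairs, and each carries information of order $k^{-2}$ about $na^2$. The sum over lags is harmonic.

Our second contribution is that, for Gaussian noise and exogenous drift and volatility, these pairs are asymptotically sufficient. The likelihood is an $n$-dimensional Gaussian integral. We show that it is locally asymptotically mixed normal (LAMN), with our statistic as its central sequence, so that both the rate and the constant are optimal. We also find the boundary for discrete LOB variables in a simpler Brownian model.

Volatility estimation from rounded prices is studied by Delattre and Jacod (1997) and Rosenbaum (2009). Additive noise followed by rounding is treated by Li and Mykland (2007) and Li, Zhang and Li (2018). Glosten and Harris (1988) already combine trade variables with rounding, and Li, Xie and Zheng (2016) examine rounding by simulation. The role of the explicative part in (1.1) is that of a dither in signal processing (Schuchman, 1964).

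The closest work in technique is Bibinger, Jirak and Reiß (2016), on volatility estimation under one-sided noise. We borrow their critical time scale and their device of revealing the efficient price on a sparse grid, which gives them an optimal rate. To obtain an exact constant, we use two interlaced grids and expand the score over pairs of observations. We know of no earlier detection boundary or likelihood expansion for $\mathcal H_0$ in (1.1).

Section 2 gives the model, Section 3 the test and Section 4 its optimality. Section 5 concludes. The proofs are in the Appendix.

## 2 Model

We observe $(Z_i,Q_i)$ from (1.1) at times $t_i=i/n$, $1\le i\le n$. The tick $\tau$ and the noise level $a$ may depend on $n$. The letters $c,C$ denote positive constants that do not.

#### The efficient price

On a filtered space with filtration $(\mathcal F_t)$,

$$dX_t=b_t\,dt+\sigma_t\,dW_t .$$

The drift is progressively measurable and bounded. The volatility is adapted and càdlàg, takes values in a known interval $[\underline\sigma,\overline\sigma]\subset(0,\infty)$, and satisfies $\mathbb E|\sigma_t-\sigma_s|^2\le C|t-s|$. Leverage and volatility jumps are allowed.

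#### The tick size

Let $K=\tau\sqrt n$, which compares the tick with a typical efficient return. We assume that $\tau\to\tau_\infty\in[0,\infty)$ and that $K\ge n^{c}$ for large $n$.

#### The residual noise

The $e_i$ are i.i.d., independent of $\mathcal F_1$, with mean zero, variance one and finite moments of all orders.

#### The information

The $Q_i$ are bounded i.i.d. vectors, independent of $\mathcal F_1\vee\sigma(e_i,i\ge1)$. We call $\Pi=-\theta_0^\top Q_1 \bmod\tau$ the *phase*. Except in Section 3.3, we assume the following.

**Condition (C).** The phase has a density $w_n/\tau$ with $c\le w_n\le C$. Extended periodically to $\mathbb R$, the functions $w_n$ and $\mu_n(y)=\mathbb E[Q_1\mid\Pi=y]$ are $C$-Lipschitz, and $w_n$ converges uniformly to a function $w$. Moreover, $\operatorname{Var}(Q_1\mid\Pi=y)\succeq cI$.

**Remark 2.1.** Suppose that $\operatorname{Var}Q_1$ is nonsingular and that $\theta_0^\top Q_1$ has a density $f$. Suppose also that $f$, and its products with the first two conditional moments of $Q_1$ given $\theta_0^\top Q_1$, are Lipschitz on $\mathbb R$. Then (C) holds for large $n$ if $\tau\to0$, and it holds if $\tau$ is a small enough constant. Indeed, $w_n(y)=\tau\sum_lf(l\tau-y)$ is a uniformly Lipschitz Riemann sum equal to $1+O(\tau)$, and the moments are handled in the same way. Some coordinates may be discrete: an example is the Glosten–Harris model with a smoothly distributed volume that has a nonzero coefficient.

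## 3 A test for residual noise under rounding

### 3.1 Small noise case

Put $L=\log(n\tau^2)$ and

$$m=2\big\lfloor K^{2/3}/\sqrt{\log n}\big\rfloor,\qquad n_0=\lfloor n/\log n\rfloor,\qquad \ell_n=\log\log n .$$

We define the adjusted prices and the *overshoots* as

$$Y_i(\theta)=Z_i-\theta^\top Q_i,\qquad D_{ik}(\theta)=\sqrt n\,\big(|Y_{i+k}(\theta)-Y_i(\theta)|-\tau\big).$$

The rounding error can be correlated with $Q_i$. We therefore estimate $\theta_0$, on the first $n_0$ observations, by penalizing only the part of each return that exceeds one tick:

$$\widehat\theta\in\operatorname*{argmin}_\theta\sum_{i\le n_0-2m}\ \sum_{m<k\le2m}D_{ik}(\theta)_+^2 .$$

This convex criterion is a squared insensitive loss in the sense of Vapnik (1995).

**Proposition 3.1.** *Assume (C) and $na^2\le\ell_n^2$. With probability tending to one, $|\widehat\theta-\theta_0|\le(\tau/n)^{2/3}(\log n)^2$.*

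A rough estimate of spot volatility is enough. Let

$$\widehat X_i=\max_{i-\sqrt n<l\le i}Y_l(\widehat\theta)-\tau/2,\qquad n_1=\lfloor n^{3/4}\rfloor,\qquad n_2=\lfloor n^{1/8}\rfloor .$$

For $i>n_0$, let $\widehat\sigma_i^2$ be the projection on $[\underline\sigma^2,\overline\sigma^2]$ of

$$\frac{n}{n_1n_2}\sum_{l=1}^{n_2}\big(\widehat X_{i-ln_1}-\widehat X_{i-(l+1)n_1}\big)^2 .$$

Let $N$ be standard normal, with density $\varphi$ and distribution function $\Phi$. We set

$$G(u)=\mathbb E(N-u)_+,\qquad\psi=\frac{\varphi}{G},\qquad\kappa=\int\frac{\varphi(u)^2}{G(u)}\,du\approx1.55 .$$

The score of a pair is

$$s_{ik}=\frac1{k\widehat\sigma_i^2}\,\psi\Big(\frac{D_{ik}(\widehat\theta)}{\widehat\sigma_i\sqrt k}\Big).$$

Under $\mathcal H_0$, its conditional mean does not depend on $k$ to first order, even if $\widehat\sigma_i$ is wrong. We therefore compare short lags with long lags, in the spirit of a Hausman test. Summing over $n_0<i\le n-2m$, define

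$$T=\sum_i\sum_{k=1}^m(s_{ik}-s_{i,k+m}),\qquad V=\sum_i\sum_{k=1}^{2m}s_{ik}^2,\qquad S=\frac T{\sqrt V}.$$

The limit theory involves

$$\mathcal I=\frac{2\kappa}3\int_0^1\frac{w(X_t+\tau_\infty/2)^2}{\sigma_t^2}\,dt .$$

Note that $w\equiv1$ when $\tau\to0$.

**Theorem 3.2** (Central limit theorem). *Assume (C) and $na^2\le\ell_n^2$. Then $\tau^2V/L\to\mathcal I$ in probability, and*

$$S=N_n+\frac{a^2}{r_n}\big(\sqrt{\mathcal I}+o_{\mathbb P}(1)\big),$$

*where $N_n$ converges $\mathcal F_1$-stably to a standard normal variable independent of $\mathcal F_1$.*

### 3.2 Large noise case

To cover all larger alternatives, we add the count

$$U=\#\{n_0<i<n:D_{i1}(\widehat\theta)\ge0\}.$$

Let $0<\beta<1$ and $z_\beta=\Phi^{-1}(1-\beta)$. Our test rejects $\mathcal H_0$ if $S>z_\beta$ or $\tau^2U>\ell_n$.

**Corollary 3.3.** *Assume (C). If $a^2/r_n\to h\in[0,\infty)$, the rejection probability tends to $\mathbb E\,\Phi(h\sqrt{\mathcal I}-z_\beta)$. In particular, the asymptotic level is $\beta$. If $a^2/r_n\to\infty$, the rejection probability tends to one.*

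The small noise alternative of CP, in which $na^2$ is a positive constant, thus remains detectable with a fixed tick. This is due to the logarithm in $r_n$.

### 3.3 The discrete information case

Condition (C) excludes the Roll model and the signed spread model with a discrete spread. In these models many observations share the same rounding thresholds, and the boundary is smaller. For an atom $q$ of $Q_1$, let

$$\widetilde S=\tau^{-1/2}n^{-1/4}\sum_{i\le n-4}\mathbf 1_{\{Q_i=Q_{i+1}=Q_{i+4}=q\}}\Big(|Z_{i+1}-Z_i|-\tfrac12|Z_{i+4}-Z_i|\Big).$$

**Proposition 3.4.** *In place of (C), assume that $\mathbb P(Q_1=q)>0$. Assume also that $X_t=X_0+\sigma W_t$ with constant $X_0$ and $\sigma$, that $e_1$ is Gaussian, that $\tau\to0$ and that $na^2\le1$. Put $\widetilde r_n=\tau^{1/2}n^{-5/4}$.*

1. *Under $\mathcal H_0$, $\widetilde S=O_{\mathbb P}(1)$ uniformly in $X_0$, $\sigma$ and $\theta_0$. If $a^2/\widetilde r_n\to\infty$, then $\widetilde S\to+\infty$ in probability.*
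2. *If $a^2/\widetilde r_n\to0$, the total variation distance between the law of the data and its law under $\mathcal H_0$ tends to zero.*

Relative to the order $n^{-3/2}$, rounding thus costs a factor $\sqrt K$ in this setting. Under (C), the factor is of order $K/\sqrt{\log K}$.

## 4 Optimality

We return to Condition (C) and add the following.

**Condition (G).** The $e_i$ are Gaussian, and $(X_0,b,\sigma)$ is independent of $W$.

Let $P_{n,h}$ be the law of $(Z_i,Q_i)_{i\le n}$ when $a^2=hr_n$. All other features of the model are held fixed. The bounds below therefore apply even to tests that know $\theta_0$ and the laws of $X$ and $Q_1$.

**Theorem 4.1** (LAMN). *Assume (C) and (G). Put $\Delta_n=\tau T/\sqrt L$ and $\mathcal I_n=\tau^2V/L$. For every $h\ge0$, under $P_{n,0}$,*

$$\log\frac{dP_{n,h}}{dP_{n,0}}=h\Delta_n-\frac{h^2}2\mathcal I_n+o_{\mathbb P}(1).$$

*Moreover, $(\Delta_n,\mathcal I_n)\to(\sqrt{\mathcal I}N,\mathcal I)$ stably, with $N$ independent of $\mathcal F_1$.*

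We say that tests $\phi_n$ have *conditional asymptotic level* $\beta$ if, under $\mathcal H_0$,

$$\limsup_n\mathbb E[\phi_ng(\mathcal I)]\le\beta\,\mathbb E g(\mathcal I)\quad\text{for all continuous }g\ge0 .$$

This is the usual notion of level when $\mathcal I$ is deterministic. Our test has this property by stable convergence.

**Corollary 4.2.** *Assume (C) and (G).*

1. *If $a^2/r_n\to0$, the total variation distance between the law of the data and $P_{n,0}$ tends to zero.*
2. *Tests of conditional asymptotic level $\beta$ have limiting power at most $\mathbb E\,\Phi(h\sqrt{\mathcal I}-z_\beta)$ under $P_{n,h}$. The test of Section 3.2 attains this bound for every $h$.*

## 5 Conclusion

Residual noise can be separated from rounding even when its variance is far below that of the rounding error. Under (C) and (G), the boundary is $r_n$, and a studentized sum over pairs is asymptotically optimal. Not knowing the LOB coefficient or the volatility costs no asymptotic power.

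Unlike CP, we have excluded price jumps, random observation times, nonlinear explicative parts and serially dependent information. Some remainders vanish only at a logarithmic speed, and we make no claim about finite sample performance.

# APPENDIX

## 6 Proofs

### 6.1 Notation and simplification

We write

$$v=na^2,\qquad\lambda=m^{3/2}/K\asymp(\log n)^{-3/4}.$$

Note that $n/K^2=\tau^{-2}$ and $\log m\sim L/3\asymp\log n$. The relation $A\lesssim B$ means $A\le C(1+v)^CB$. When $v\le\ell_n^2$, the factor $(1+v)^C$ grows more slowly than any power of $\log n$.

Put $x_i=\sqrt n(X_{t_i}+ae_i)$, $y_i=\sqrt nY_i(\theta_0)$, $D_{ik}=D_{ik}(\theta_0)$ and $\widetilde w_i=w_n(X_{t_i}+\tau/2)$. We use the $\sigma$-fields

$$\mathcal X=\mathcal F_1\vee\sigma(e_l,l\ge1),\qquad\mathcal X_i=\mathcal X\vee\sigma(Q_l,l\le i),\qquad\mathcal G_i=\mathcal F_{t_i}\vee\sigma(Q_l,e_l,l<i).$$

The variable $Y_i(\theta_0)$ is the representative of the $i$th phase that lies within $\tau/2$ of $x_i/\sqrt n$. Hence, given $\mathcal X$, the $y_i$ are independent, with density $K^{-1}w_n(y/\sqrt n)$ on $(x_i-K/2,x_i+K/2]$.

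We decompose

$$z_{ik}:=\frac{x_{i+k}-x_i}{\sqrt k}=\sigma_{t_i}N+\sqrt{v/k}\,(e_{i+k}-e_i)+z'_{ik},\tag{6.1}$$

where $N$ is the normalized Brownian increment. By the Itô isometry,

$$\varrho_{ik}:=\sqrt{k/n}+\mathbb E[(z'_{ik})^2\mid\mathcal G_i]^{1/2}\quad\text{satisfies}\quad\mathbb E\varrho_{ik}\le C\sqrt{k/n}.$$

The symbol $R_{ik}$ stands for any variable of the form $C(1+|z_{ik}|+\sqrt v|e_i|)^C$. Its $\mathcal G_i$-conditional moments are $\lesssim1$, by the Burkholder–Davis–Gundy inequality.

A function $F$ is *tame* if $|F(u)|\le C_q(1+u_+)^p(1+u_-)^{-q}$ for some $p$ and all $q$. We have $1/\psi(u)=\int_0^\infty ze^{-uz-z^2/2}dz$. It follows that $\psi(u)\le C(1+u^2)$ for $u\ge0$, that $\psi\le C\varphi$ for $u\le0$, and that $\psi'/\psi$ and $\psi''/\psi$ grow at most polynomially. Thus $\psi$, $\psi^2$ and their first two derivatives are tame.

Let $d_i=K/2-|y_i-x_i|$ and $\chi_{i,k}=(1+d_i/\sqrt k)^{-2}$. The triangle inequality gives $D_{ik}\le\sqrt k|z_{ik}|-d_i-d_{i+k}$. Also, $|D_{ik}(\theta)-D_{ik}|\le C$ when $\sqrt n|\theta-\theta_0|\le1$. For such $\theta$ and tame $F$, we obtain

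$$\big|F(D_{ik}(\theta)/\sqrt k)\big|\le R_{ik}\,\chi_{i,k}\,\chi_{i+k,k},\qquad\mathbb E[\chi_{i,k}\mid\mathcal X]\le C\sqrt k/K.\tag{6.2}$$

In Sections 6.2–6.4, lags satisfy $k\le2m$.

### 6.2 Estimates for sums over pairs

**Lemma 6.1** (Fluctuations). *Let $f_{ik}$ be a function of $(x_i,x_{i+k},Q_i,Q_{i+k})$ and of $\mathcal G_i$-measurable variables. Suppose that $|f_{ik}|\le\omega_kR_{ik}\chi_{i,k}\chi_{i+k,k}$ with deterministic $\omega_k$. Put*

$$B=\tau^{-2}\sum_kk\omega_k^2,\qquad A_j=\sum_kf_{j-k,k},\qquad\bar A_j=\mathbb E[A_j\mid\mathcal X_{j-1}].$$

*Then $\mathbb E\sum_jA_j^2\lesssim B$, and*

$$\mathbb E\Big(\sum_{i,k}\big(f_{ik}-\mathbb E[f_{ik}\mid\mathcal G_i]\big)-\sum_j(A_j-\bar A_j)\Big)^2\lesssim\lambda B,\tag{6.3}$$

$$\mathbb E\sum_j\Big(\bar A_j^2+\sum_{k\ne k'}|f_{j-k,k}f_{j-k',k'}|\Big)\lesssim\lambda B.\tag{6.4}$$

*In particular, $\sum_{i,k}(f_{ik}-\mathbb E[f_{ik}\mid\mathcal G_i])$ has second moment $\lesssim B$.*

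*Proof.* Let $\omega=\sum_k\omega_k\sqrt k$ and $B'=\omega^2\sqrt m/K^3$. By the Cauchy–Schwarz inequality, $nB'\le2\lambda B$. Set

$$f^1_{ik}=\mathbb E[f_{ik}\mid\mathcal X_{i+k-1}]=\mathbb E[f_{ik}\mid\mathcal X_i],\qquad f^0_{ik}=\mathbb E[f_{ik}\mid\mathcal X_{i-1}].$$

By (6.2),

$$\|f^1_{ik}\|_2\lesssim\omega_k\sqrt k\,m^{1/4}K^{-3/2},\qquad\|f^0_{ik}\|_2\lesssim\omega_kkK^{-2}.$$

The variable in (6.3) is the sum over $i$ of two terms. The terms $\sum_k(f^1_{ik}-f^0_{ik})$ are martingale differences with second moments $\lesssim B'$. The terms $\sum_k(f^0_{ik}-\mathbb E[f_{ik}\mid\mathcal G_i])$ are $\mathcal G_{i+2m+1}$-measurable and centered given $\mathcal G_i$. They are therefore uncorrelated at distances above $2m$, and their sum has second moment $\lesssim nm^2\omega^2/K^4=\lambda nB'$. This proves (6.3).

The bound on $f^1_{ik}$ gives $\mathbb E\bar A_j^2\lesssim B'$. A product in (6.4) involves three conditionally independent observations, so its mean is $\lesssim\omega_k\omega_{k'}\sqrt{kk'm}/K^3$. This proves (6.4). Together with $\mathbb Ef_{ik}^2\lesssim\omega_k^2k/K^2$, it gives the bound on $\sum_jA_j^2$. ∎

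For tame $F$, put

$$\bar F(z)=\int F(u)\{(z-u)_++(-z-u)_+\}\,du .$$

Let $q_{ik}=\operatorname{sign}(y_{i+k}-y_i)(Q_{i+k}-Q_i)$.

**Lemma 6.2** (Conditional means). *For tame $F$,*

$$\big|\mathbb E[F(D_{ik}/\sqrt k)\mid\mathcal X]-kK^{-2}\widetilde w_i^2\bar F(z_{ik})\big|+\big|\mathbb E[F(D_{ik}/\sqrt k)q_{ik}\mid\mathcal X]\big|\le\frac k{K^2}R_{ik}\sqrt{\frac kn}.\tag{6.5}$$

*If $F'$ and $F''$ are also tame, and $\theta=\theta_0+\vartheta/\sqrt n$ with $|\vartheta|\le1$, then*

$$\mathbb E[F(D_{ik}(\theta)/\sqrt k)\mid\mathcal G_i]=\frac{2k\widetilde w_i^2}{K^2}\Big\{\int F(\sigma_{t_i}u)\Big(\sigma_{t_i}^2G(u)+\frac vk\varphi(u)\Big)du+\varepsilon_{ik}\Big\},\tag{6.6}$$

*with $|\varepsilon_{ik}|\lesssim v^2/k^2+|\vartheta|^2/k+\varrho_{ik}$. In (6.6), $\vartheta$ and $F$ may be $\mathcal G_i$-measurable if the tameness bounds are uniform.*

*Proof.* Consider the event $y_{i+k}>y_i$. Let $d=y_i-x_i+K/2$ and $d'=x_{i+k}+K/2-y_{i+k}$, so that $D_{ik}=\sqrt kz_{ik}-d-d'$. Since $w_n$ is periodic and Lipschitz, the conditional density of $(d,d')$ on $[0,K]^2$ is

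$$K^{-2}\Big\{\widetilde w_i^2+O\big((d+d'+\sqrt kR_{ik})/\sqrt n\big)\Big\}.$$

The error term contributes at most the right side of (6.5). In the main term we extend the integral to $[0,\infty)^2$. On the added region, $d+d'\ge K-\sqrt k|z_{ik}|$. By tameness, this region contributes at most $kK^{-2}R_{ik}(\sqrt k/K)^q$ for any $q$. This is negligible because $K/\sqrt k\ge n^c$. The extended integral equals $k\int F(u)(z_{ik}-u)_+du$. The event $y_{i+k}<y_i$ gives the other half of $\bar F$.

Since $\mu_n$ is periodic and Lipschitz,

$$\big|\mathbb E[q_{ik}\mid\mathcal X,y_i,y_{i+k}]\big|\le C|D_{ik}|/\sqrt n .$$

Applying (6.2) to $uF(u)$ completes the proof of (6.5).

Next, $D_{ik}(\theta)=D_{ik}-\vartheta^\top q_{ik}$ unless both sides are below $C-K$. In that case the corresponding values of $F$ are smaller than any power of $1/n$. We expand $F$ to second order in $\vartheta$. The linear term is controlled by (6.5) and the remainder by (6.2). Hence the left side of (6.6) equals

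$$kK^{-2}\big\{\widetilde w_i^2\,\mathbb E[\bar F(z_{ik})\mid\mathcal G_i]+\varepsilon\big\},\qquad|\varepsilon|\lesssim\sqrt{k/n}+|\vartheta|^2/k .$$

As $\bar F'$ has polynomial growth, dropping $z'_{ik}$ from (6.1) costs $\lesssim\varrho_{ik}$. Finally, $e_{i+k}-e_i$ is symmetric with variance two, and $\bar F''(z)=F(z)+F(-z)$. A fourth order expansion gives

$$\mathbb E\bar F\big(\sigma N+\sqrt{v/k}\,(e_{i+k}-e_i)\big)=2\sigma^2\int F(\sigma u)G(u)\,du+\frac{2v}k\,\mathbb EF(\sigma N)$$

up to an error $\lesssim v^2/k^2$. ∎

### 6.3 Estimates for the preliminary estimators

*Proof of Proposition 3.1.* Let $M(\vartheta)$ be the criterion at $\theta_0+\vartheta/\sqrt n$. For $|\vartheta|\le1$ and large $n$, we have $M(\vartheta)=\sum(D_{ik}-\vartheta^\top q_{ik})_+^2$. Each term is convex, and it is exactly quadratic when $D_{ik}>\sqrt k$. Therefore

$$M(\vartheta)\ge M(0)-2\vartheta^\top g+\vartheta^\top\Gamma\vartheta,$$

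where

$$g=\sum(D_{ik})_+q_{ik},\qquad\Gamma=\sum\mathbf 1_{\{D_{ik}>\sqrt k\}}q_{ik}q_{ik}^\top .$$

Lemma 6.1 with $\omega_k=\sqrt k$, together with (6.5), gives

$$\mathbb E|g|\lesssim\tau^{-1}m^{3/2}+\sqrt n\,m^3/K^2=\tau^{-1}m^{3/2}(1+\lambda).$$

By (6.1), $\mathbb P(z_{ik}\ge3\mid\mathcal G_i)\ge\frac12\mathbb P(\underline\sigma N\ge4)-\varrho_{ik}$. On $\{z_{ik}\ge3\}$, the inequalities $d,d'<\sqrt k$ imply $D_{ik}>\sqrt k$. The variance bound in (C) then yields

$$\mathbb E\big[\mathbf 1_{\{D_{ik}>\sqrt k\}}q_{ik}q_{ik}^\top\mid\mathcal G_i\big]\succeq kK^{-2}(c-C\varrho_{ik})I .$$

By Lemma 6.1 with $\omega_k=1$, the fluctuation of $\Gamma$ around the sum of these means has $L^2$ norm $\lesssim m/\tau$. Thus $\Gamma\succeq c\tau^{-2}m^2(\log n)^{-1}I$ with probability tending to one.

The ratio of $|g|$ to this lower bound is $O_{\mathbb P}(\ell_n^C\tau m^{-1/2}\log n)$. This is of smaller order than

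$$\vartheta_n:=\tau K^{-1/3}(\log n)^2\to0 .$$

So $M>M(0)$ on the sphere of radius $\vartheta_n$, with probability tending to one. By convexity, every minimizer lies inside this sphere. Finally, $\vartheta_n/\sqrt n=(\tau/n)^{2/3}(\log n)^2$. ∎

When $v\le\ell_n^2$, we may and do replace $\widehat\theta$ by $\theta_0$ on the event $\sqrt n|\widehat\theta-\theta_0|>\vartheta_n$. For $i>n_0$, both $\widehat\theta$ and $\widehat\sigma_i$ are $\mathcal G_i$-measurable.

**Lemma 6.3.** *If $v\le\ell_n^2$, then $n^{-1}\sum_{i>n_0}|\widehat\sigma_i-\sigma_{t_i}|\to0$ in probability.*

*Proof.* Given $\mathcal X$, each $Y_l(\theta_0)$ lies within $n^{-1/5}$ of the upper end of its support with probability at least $cn^{-1/5}$. With probability tending to one, every window of length $\sqrt n$ contains such an index. The oscillation of $X$ on these windows, the residual noise and the error due to $\widehat\theta$ are all uniformly $O_{\mathbb P}(n^{-1/5})$. Hence $\max_i|\widehat X_i-X_{t_i}|=O_{\mathbb P}(n^{-1/5})$.

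By the triangle inequality, replacing $\widehat X$ by $X$ changes $\widehat\sigma_i$ by $O_{\mathbb P}(n^{1/8-1/5})$, uniformly in $i$. The resulting local realized variance converges to $\sigma_{t_i}^2$ in $L^1$, uniformly in $i$, because $n_2\to\infty$ and $n_1n_2/n\to0$. ∎

### 6.4 Proofs related to the test

*Proof of Theorem 3.2.* Let $F_i(u)=\widehat\sigma_i^{-2}\psi(u/\widehat\sigma_i)$, so that $s_{ik}=k^{-1}F_i(D_{ik}(\widehat\theta)/\sqrt k)$. We shall use $\int\psi^2G=\int\psi\varphi=\kappa$.

**Step 1.** Apply (6.6) to $F_i^2$. By Lemma 6.3 and the convergence of Riemann sums,

$$\sum_{i,k}\mathbb E[s_{ik}^2\mid\mathcal G_i]=\tau^{-2}\log m\,\Big(2\kappa\int_0^1\frac{w(X_t+\tau_\infty/2)^2}{\sigma_t^2}dt+o_{\mathbb P}(1)\Big).$$

By Lemma 6.1 with $\omega_k=k^{-2}$, the difference between $V$ and this sum has $L^2$ norm $\lesssim\tau^{-1}$. Hence $\tau^2V/L\to\mathcal I$.

**Step 2.** Let $f_{ik}=\pm s_{ik}$ be the terms of $T$. Apply (6.6) to $F_i$. The term containing $G$ does not depend on $k$, so it cancels exactly in the sum over lags. Moreover, $\sum_{k\le m}\{1/k-1/(k+m)\}=\log m+O(1)$. Therefore

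$$\frac\tau{\sqrt L}\sum_{i,k}\mathbb E[f_{ik}\mid\mathcal G_i]=\frac{v\sqrt L}\tau\big(\mathcal I+o_{\mathbb P}(1)\big)+\varepsilon,$$

where

$$\mathbb E|\varepsilon|\lesssim\frac{v^2}{\tau\sqrt L}+\frac{\vartheta_n^2\sqrt L}\tau+\frac\lambda{\sqrt L}.$$

Since $v\sqrt L/\tau=a^2/r_n$, the last bound is $o(1+a^2/r_n)$.

**Step 3.** Apply Lemma 6.1 with $\omega_k=1/k$, so that $B\asymp\tau^{-2}L$. By (6.3), it remains to study the martingale with increments $\zeta_j=\tau L^{-1/2}(A_j-\bar A_j)$. By (6.4) and Step 1, $\sum_j\zeta_j^2\to\mathcal I$ in probability. Also,

$$\max_jA_j^2\le\max_{i,k}s_{ik}^2+2\sum_j\sum_{k\ne k'}s_{j-k,k}s_{j-k',k'},$$

and (6.2) gives $\mathbb E\max s_{ik}^2\le(\mathbb E\sum s_{ik}^4)^{1/2}\lesssim\tau^{-1}$. With (6.4), we obtain $\mathbb E\max_j\zeta_j^2\to0$.

The filtration $(\mathcal X_j)$ does not depend on $n$. In this situation, Theorem 3.2 of Hall and Heyde (1980) states that $\sum\zeta_j^2\to\mathcal I$ and $\mathbb E\max\zeta_j^2\to0$ imply the stable convergence of $\sum\zeta_j$ to $\sqrt{\mathcal I}N$, with $N$ an independent standard normal variable. Combining the three steps proves the theorem. ∎

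*Proof of Corollary 3.3.* If $v\le1$, then (6.2) gives $\tau^2U=O_{\mathbb P}(1)$, so the count does not affect the limit. The first claim follows from Theorem 3.2. So does the second when $v\le\ell_n^2$. Passing to subsequences, it remains to treat $v>\ell_n^2$.

Condition on $\mathcal F_1$ and on the first $n_0$ observations, which fixes $\widehat\theta$. Choose $c_0>0$ such that both $\{e_1>c_0\}$ and $\{e_1<-c_0\}$ have probability at least $c_0$. With probability at least $c\min(a^2/\tau^2,1)$, the quantities $X_{t_j}+\theta_0^\top Q_j$, $j=i,i+1$, lie within $c_0a$ of points $l_j\in\tau/2+\tau\mathbb Z$.

Given such $Q_i,Q_{i+1}$, each of the events

$$Z_{i+1}-Z_i\ge l_{i+1}-l_i+\tau,\qquad Z_{i+1}-Z_i\le l_{i+1}-l_i-\tau$$

has probability at least $c_0^2$. Whatever the value of $\widehat\theta$, one of them implies $D_{i1}(\widehat\theta)\ge0$. Using disjoint pairs, we see that $U$ dominates a binomial variable with mean at least $c\tau^{-2}\min(v,K^2)\ge c\tau^{-2}\ell_n^2$. Hence $\mathbb P(\tau^2U>\ell_n)\to1$. ∎

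### 6.5 Estimates for orthant probabilities

Let $\xi$ be a centered Gaussian vector with density $f$, covariance $\Sigma$ and precision $\Lambda=\Sigma^{-1}$. For a vector of signs $\varsigma$, put

$$p_\varsigma(u)=\mathbb P\big(\varsigma_i(\xi_i-u_i)>0\text{ for all }i\big).$$

For a family $(g_\varsigma)$, write $\|g\|^2=\sum_\varsigma g_\varsigma^2/p_\varsigma$. The derivatives $\partial_i$ are taken in $u_i$. Part (a) below is a classical type of identity; compare Plackett (1954).

**Lemma 6.4.**

*(a) We have*

$$\partial_i^2p=-\frac{u_i}{\Sigma_{ii}}\partial_ip-\sum_{j\ne i}\frac{\Sigma_{ij}}{\Sigma_{ii}}\partial_i\partial_jp .$$

*(b) For $i\ne j$ and all values of the other coordinates, with an absolute constant $C$,*

$$\int u_i^2\|\partial_ip\|^2du_i\le C\Sigma_{ii}\sqrt{\Lambda_{ii}},\qquad\iint\|\partial_i\partial_jp\|^2du_idu_j\le C\sqrt{\Lambda_{ii}\Lambda_{jj}} .$$

*(c) In dimension two, as the correlation tends to one,*

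$$\iint\|\partial_1\partial_2p\|^2du_1du_2=\frac{\kappa+o(1)}{\sqrt{\Sigma_{11}\Sigma_{22}}-\Sigma_{12}} .$$

*Proof.* (a) The derivative $\partial_ip_\varsigma$ is $-\varsigma_i$ times the integral of $f$ over the face $x_i=u_i$ of the orthant. Integrate the identity $\sum_j\Sigma_{ij}\partial_jf(x)=-x_if(x)$ over this face.

(b) Let $\alpha_l(x)=|(\Lambda x)_l|+\sqrt{\Lambda_{ll}}$. If $y$ is supported on $\{i,j\}$ and $|y_l|\le1/\alpha_l(x)$ for $l=i,j$, then $f(x+y)\ge e^{-4}f(x)$. Write $\int'$ for integration over the face $x_i=u_i$, $x_j=u_j$ of the orthant. Then

$$|\partial_i\partial_jp_\varsigma|=\int'f,\qquad p_\varsigma\ge e^{-4}\int'\frac f{\alpha_i\alpha_j}.\tag{6.7}$$

By the Cauchy–Schwarz inequality, $(\partial_i\partial_jp_\varsigma)^2/p_\varsigma\le e^4\int'f\alpha_i\alpha_j$. Summing over $\varsigma$ and integrating gives at most $C\,\mathbb E[\alpha_i(\xi)\alpha_j(\xi)]$. Since $\mathbb E(\Lambda\xi)_l^2=\Lambda_{ll}$, the second bound follows. The same argument with one coordinate bounds the first integral by $C\,\mathbb E[\xi_i^2\alpha_i(\xi)]$, which is at most $C\Sigma_{ii}\sqrt{\Lambda_{ii}}$.

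(c) By scaling, assume unit variances and correlation $1-\delta^2/2$. With independent standard normal $N,N'$, write

$$\xi_{1,2}=\sqrt{1-\delta^2/4}\,N'\mp\delta N/2,\qquad u_{1,2}=\sqrt{1-\delta^2/4}\,z'\mp\delta z/2 .$$

Then

$$\delta^2\iint\|\partial_1\partial_2p\|^2du_1du_2=\iint\varphi(z)\varphi(z')\sum_\varsigma\frac{\delta^2f(u)}{p_\varsigma(u)}\,dz\,dz' .$$

For fixed $(z,z')$ and $\delta\to0$,

$$f(u)\sim\varphi(z)\varphi(z')/\delta,\qquad p_{-+}\sim\delta\varphi(z')G(z),\qquad p_{+-}\sim\delta\varphi(z')G(-z),$$

while $p_{++}$ and $p_{--}$ have positive limits. The inner sum thus tends to $\psi(z)+\psi(-z)$. By (6.7), it is at most $C\delta^2\alpha_1(u)\alpha_2(u)\le C(1+|z|+|z'|)^2$. Dominated convergence gives the limit $2\kappa$. ∎

### 6.6 Proofs of Theorem 4.1 and Corollary 4.2

For two laws, let $\operatorname{Aff}(P,P')=\int\sqrt{dP\,dP'}$ and $H^2=2-2\operatorname{Aff}$. The main step is a sharp lower bound on the affinity.

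#### Reduction to blocks

We let the rescaled noise variance $v_i\in[0,1]$ depend on the index. Condition on $(X_0,b,\sigma)$ and on the values of $X$ at two observation times $m$ steps apart, relabelled $0$ and $m$. Let $\gamma_i$ be $n$ times the integrated variance from the start of the block to time $i$.

By (G), $x_i=\bar x_i+\xi_i$ for $0<i<m$. Here $\bar x_i$ is fixed by the conditioning, and $\xi$ is centered Gaussian with

$$\Sigma_{ij}=\gamma_i(\gamma_m-\gamma_j)/\gamma_m+v_i\mathbf 1_{\{i=j\}},\qquad i\le j .$$

In particular, $0\le\Sigma_{ij}\le\Sigma_{ii}\le Cm$ for all $i,j$.

As a function of $\xi_i$, the price $Z_i$ jumps on a lattice $u_i+K\mathbb Z$, where $u_i\in[-K/2,K/2)$ is determined by $Q_i$. The $u_i$ are independent, with densities $K^{-1}w_n((\bar x_i+u)/\sqrt n+\tau/2)$.

Call $i$ *active* if $|u_i|\le C_0\sqrt{m\log n}$, and let $\mathcal A$ be the set of active indices. The *reduced data* of the block are its $Q_i$ and the signs of $\xi_i-u_i$ for $i\in\mathcal A$. For $C_0$ large, $|\xi_i|<C_0\sqrt{m\log n}<K/2$ holds simultaneously in all blocks of a grid, with probability tending to one. On this event, the reduced data determine the $Z_i$ inside the blocks.

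Let $\sigma_*$ be the infimum of $\sigma$ on the block. Let $w_*/K$ be the supremum of the densities of the $u_i$ on the active range.

**Lemma 6.5.** *Fix $\eta>0$ and let $J\subset[\eta m,(1-\eta)m]$ be a set of indices. Consider two variance profiles, the second obtained from the first by adding $v$ on $J$. The two laws of the reduced data satisfy*

$$H^2\le\frac{v^2\log m}{4K^2}\Big(\frac{2\kappa w_*^2}{\sigma_*^2}|J|+o(m)\Big),$$

*uniformly in $J$, the profiles and the conditioning variables.*

*Proof.* Interpolate linearly between the two profiles. Let $p$ be the orthant probabilities of $(\xi_i)_{i\in\mathcal A}$. By the heat equation, their derivative in the added variance is $\dot p=\frac12\sum_{i\in J\cap\mathcal A}\partial_i^2p$. Integrating the derivative of $\sqrt p$ gives

$$H^2\le\frac{v^2}4\sup\mathbb E\|\dot p\|^2 .$$

The supremum is along the interpolation, and the expectation is over the $u_i$. By Lemma 6.4(a), $\dot p=\dot p_1+\dot p_2$, where

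$$\dot p_1=-\frac12\sum_{i\in J\cap\mathcal A}\frac{u_i}{\Sigma_{ii}}\partial_ip,\qquad\dot p_2=-\frac12\sum_{i\in J\cap\mathcal A}\ \sum_{j\in\mathcal A\setminus\{i\}}\frac{\Sigma_{ij}}{\Sigma_{ii}}\partial_i\partial_jp .$$

Constants below may depend on $\eta$.

**Step 1: the active set.** Let $\nu=|\mathcal A|$. Let $g_i$ be the distance from $i$ to the other points of $\mathcal A\cup\{0,m\}$. Conditioning on the noiseless bridge at these points shows that $\Lambda_{ii}\le C/g_i$.

Indices are active independently, with probability at most $\pi_n=C\sqrt{m\log n}/K$. We have $m\pi_n=C\lambda\sqrt{\log n}\to0$. Hence $\nu$ has bounded moments given that up to three specified indices are active, and $\mathbb E[\nu^2\mathbf 1_{\{\nu\ge3\}}\mid i,j\in\mathcal A]\le Cm\pi_n$.

For $\alpha\in\{1/2,1\}$, bound $g_i^{-\alpha}$ by the sum of $|i-l|^{-\alpha}$ over the other points $l$ of $\mathcal A\cup\{0,m\}$. This yields

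$$\sum_i\mathbb E[\nu g_i^{-1/2}\mid i\in\mathcal A]\le C\sqrt m,\qquad\sum_{i\ne j}\mathbb E[\nu^2\mathbf 1_{\{\nu\ge3\}}g_i^{-1}\mid i,j\in\mathcal A]\le Cm^2\pi_n\log m.\tag{6.8}$$

**Step 2: negligible terms.** For $i\in J$, we have $\Sigma_{ii}\ge cm$. Apply the Cauchy–Schwarz inequality to the sum defining $\dot p_1$, and integrate its $i$th term first over $u_i$. Lemma 6.4(b) and (6.8) give

$$\mathbb E\|\dot p_1\|^2\le\frac C{K\sqrt m}=\frac{Cm}{\lambda K^2}.$$

In the same way, integrating first over $(u_i,u_j)$,

$$\mathbb E\big[\|\dot p_2\|^2\mathbf 1_{\{\nu\ge3\}}\big]\le C\,m\pi_n\,\frac{m\log m}{K^2}.$$

Both bounds are $o(mK^{-2}\log m)$, because $\lambda\log m\to\infty$ and $m\pi_n\to0$. These two requirements explain the choice of $m$.

**Step 3: isolated pairs.** If $\mathcal A=\{i,j\}$, then $\|\dot p_2\|^2\le\frac12(\mathbf 1_J(i)+\mathbf 1_J(j))\|\partial_i\partial_jp\|^2$. Let $I_{ij}$ be the integral in Lemma 6.4(c) for $(\xi_i,\xi_j)$. Then

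$$\mathbb E\big[\|\dot p_2\|^2\mathbf 1_{\{\nu=2\}}\big]\le\frac{w_*^2}{2K^2}\sum_{i\in J}\sum_{j\ne i}I_{ij}.$$

Fix $i\in J$ and put $k=|i-j|$. If $k\le m/\log m$, both variances are of order $m$ and $\operatorname{Var}(\xi_j-\xi_i)\le Ck$. The correlation therefore tends to one uniformly. Without noise, writing $\gamma=|\gamma_j-\gamma_i|$,

$$2\big(\sqrt{\Sigma_{ii}\Sigma_{jj}}-\Sigma_{ij}\big)=\operatorname{Var}(\xi_j-\xi_i)-\big(\sqrt{\Sigma_{ii}}-\sqrt{\Sigma_{jj}}\big)^2\ge\gamma-C\gamma^2/m .$$

Noise can only increase the left side. So Lemma 6.4(c) gives $I_{ij}\le(2\kappa+o(1))/(k\sigma_*^2)$.

If $k>m/\log m$, Lemma 6.4(b) gives

$$I_{ij}\le C/k+C\{k\min(j,m-j)\}^{-1/2}.$$

The sum of these terms over $j$ is $O(\log\log m)$. Each $k$ corresponds to at most two indices $j$, so

$$\sum_{j\ne i}I_{ij}\le(4\kappa+o(1))\,\sigma_*^{-2}\log m .$$

Minkowski's inequality and Step 2 complete the proof. ∎

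**Lemma 6.6.** *If $h_n\to h\in[0,\infty)$, then $\liminf_n\operatorname{Aff}(P_{n,0},P_{n,h_n})\ge\mathbb E\,e^{-h^2\mathcal I/8}$.*

*Proof.* Here $v=h_n\tau/\sqrt L\to0$ and $v^2K^{-2}\log m=(h^2+o(1))/(3n)$.

Removing the noise at one index changes $Z_i$ with probability at most $C/K$. Let $P''$ be the law obtained from $P_{n,h_n}$ by removing it at the first and last $2m$ indices. The total variation cost is at most $Cm/K\to0$. Fix $\eta<1/4$. Let $P'$ be the law obtained by also removing the noise within distance $\eta m$ of $m\mathbb Z$.

We compare $P_{n,0}$ and $P'$ on the grid $m\mathbb Z$. Reveal $(X_0,b,\sigma)$, the values of $X$ on the grid, and all observations not interior to a complete block. These variables have the same law under both hypotheses, and given them the blocks are independent. With probability tending to one, the original data are a fixed function of these variables and of the reduced data. Since taking a function of the data cannot decrease the affinity,

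$$\operatorname{Aff}(P_{n,0},P')\ge\mathbb E\prod_{\text{blocks}}\big(1-H_{\text{block}}^2/2\big)-o(1).$$

By Lemma 6.5, each $H^2_{\text{block}}$ is $O(m/n)$. Since $X$ is continuous and $\sigma$ is càdlàg, $\frac mn\sum_{\text{blocks}}w_*^2/\sigma_*^2$ converges almost surely to the integral in the definition of $\mathcal I$. Hence

$$\liminf_n\operatorname{Aff}(P_{n,0},P')\ge\mathbb E\,e^{-h^2\mathcal I/8}.$$

We compare $P'$ and $P''$ in the same way, on the shifted grid $m/2+m\mathbb Z$. The indices at which they differ are now central in the blocks, and $|J|\le2\eta m+1$. Lemma 6.5 gives $\limsup_nH^2(P',P'')\le Ch^2\eta$, with $C$ independent of $\eta$. Finally,

$$|\operatorname{Aff}(P_{n,0},P')-\operatorname{Aff}(P_{n,0},P'')|\le H(P',P''),$$

and we let $\eta\to0$. ∎

*Proof of Theorem 4.1.* By Theorem 3.2, under $P_{n,h}$ the pair $(\Delta_n,\mathcal I_n)$ converges stably to $(\sqrt{\mathcal I}N+h\mathcal I,\mathcal I)$. Let $\mathcal L_n=dP_{n,h}/dP_{n,0}$ and

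$$\Xi_n=\exp(h\Delta_n/2-h^2\mathcal I_n/4).$$

Let $\Xi_{n,M}$ be the projection of $\Xi_n$ on $[1/M,M]$. As $n\to\infty$ and then $M\to\infty$, both $\mathbb E_0\Xi_{n,M}$ and $\mathbb E_h\Xi_{n,M}^{-1}$ tend to $\mathbb Ee^{-h^2\mathcal I/8}$. Expanding the square gives

$$\mathbb E_0\Big[\Xi_{n,M}\Big(1-\frac{\sqrt{\mathcal L_n}}{\Xi_{n,M}}\Big)^2\Big]\le\mathbb E_0\Xi_{n,M}+\mathbb E_h\Xi_{n,M}^{-1}-2\operatorname{Aff}(P_{n,0},P_{n,h}).$$

By Lemma 6.6, the right side vanishes in the same double limit. As $\log\Xi_n$ is tight under $P_{n,0}$, we conclude that $\sqrt{\mathcal L_n}/\Xi_n\to1$ in probability. ∎

*Proof of Corollary 4.2.* Part 1 is Lemma 6.6 with $h=0$.

For part 2, take $h>0$. Under $P_{n,0}$, the likelihood ratio $\mathcal L_n$ converges, jointly with $\mathcal I$, to $\mathcal L=\exp(h\sqrt{\mathcal I}N-h^2\mathcal I/2)$. This limit has mean one. Hence $\mathcal L_n$ is uniformly integrable, and any singular part of $P_{n,h}$ has vanishing mass.

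Put $g=\exp(hz_\beta\sqrt{\mathcal I}-h^2\mathcal I/2)$. Since $\phi_n\mathcal L_n\le(\mathcal L_n-g)_++\phi_ng$,

$$\limsup_n\mathbb E_h\phi_n\le\mathbb E(\mathcal L-g)_++\beta\,\mathbb Eg=\mathbb E\,\Phi(h\sqrt{\mathcal I}-z_\beta).$$

The bound is attained by Corollary 3.3. ∎

### 6.7 Proof of Proposition 3.4

Let $\varpi_k$ be the density of $\mathcal N(0,k\sigma^2)$ wrapped modulo $K$. Its Fourier series gives

$$|\varpi_k-1/K|\le Ck^{-1/2}e^{-ck/K^2},\qquad|\varpi_k''|\le Ck^{-3/2}.\tag{6.9}$$

**Step 1.** Let $\mathbb L$ be the lattice of mesh $K$ on which $Z_i$ jumps, as a function of $x_i$, when $Q_i=q$. Consider $\mathcal G_{i+5}$-measurable variables $\zeta_i$ such that

$$\mathbb E[|\zeta_i|+\zeta_i^2]\le C(K^{-1}+i^{-1/2}),\qquad\mathbb E[\zeta_i\mid\mathcal G_i]=\sum_{l\in\mathbb L}f(\sqrt nX_{t_i}-l),$$

where $f$ is even and $|f(y)|\le Ce^{-cy^2}$. Put $\bar f=\int f$. A second order expansion of $\varpi_k$ and (6.9) give

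$$\big|\mathbb E[\zeta_{j+k}\mid\mathcal G_j]-\bar f/K\big|\le Ck^{-3/2}+C|\bar f|k^{-1/2}e^{-ck/K^2}=:\varepsilon_k .$$

Hence $|\operatorname{Cov}(\zeta_i,\zeta_{i+5+k})|\le2\varepsilon_k\mathbb E|\zeta_i|$. Since $\sum_k\varepsilon_k\le C(1+K|\bar f|)$,

$$\Big|\mathbb E\sum_i\zeta_i-\frac{n\bar f}K\Big|\le C(1+K|\bar f|),\qquad\operatorname{Var}\sum_i\zeta_i\le C(1+K|\bar f|)\frac nK.\tag{6.10}$$

**Step 2.** Write $\widetilde S=\sqrt{K/n}\sum_i\zeta_i^0$. On the event in its indicator, $\zeta_i^0$ is the number of points of $\mathbb L$ between $x_i$ and $x_{i+1}$, minus half the number between $x_i$ and $x_{i+4}$. By Gaussian symmetry, Gaussian tails and (6.9), it satisfies the conditions of Step 1, with

$$\bar f_0=\mathbb P(Q_1=q)^3\sqrt{2/\pi}\,\Big(\sqrt{\sigma^2+2v}-\sqrt{\sigma^2+v/2}\Big)\asymp v .$$

The variables $\zeta_i^1=\sum_{l\in\mathbb L}\varphi(\sqrt nX_{t_i}-l)$ satisfy the same conditions with $\bar f=1$. As $K^2=o(n)$, (6.10) gives $\sum_i\zeta_i^1=(1+o_{\mathbb P}(1))n/K$. Applying (6.10) to $\zeta_i^0-\bar f_0\zeta_i^1$, for which $\bar f=0$, we obtain

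$$\widetilde S=\bar f_0\sqrt{n/K}\,(1+o_{\mathbb P}(1))+O_{\mathbb P}(1).$$

All bounds are uniform in $X_0$, $\sigma$ and $\theta_0$. Part 1 follows, since $v\sqrt{n/K}=a^2/\widetilde r_n$.

**Step 3.** For part 2, first add the noise at the odd indices only. Reveal all the $Q_i$, and $X$ at the even indices, extending $X$ by one step if needed. The odd observations are then independent. Each records the lattice cell of a normal variable with variance $\sigma^2/2+r$, where $0\le r\le v$.

Let $u_i$ be the distance from the mean of this variable to its lattice. The Fisher information about $r$ is at most $Ce^{-cu_i^2}$. Indeed, the cells not containing the mean contribute at most the second moment of the Gaussian score on deviations beyond $u_i$. The cell containing the mean has probability at least $c$, and the derivative of its probability is minus the sum of the other derivatives.

By (6.9), $\mathbb Ee^{-cu_i^2}\le C(K^{-1}+i^{-1/2})$. Summing over $i$ gives $H^2\le Cv^2n/K$. The same argument applies when noise is then added at the even indices, with the odd observations and the odd values of $X$ revealed. Since $v^2n/K\to0$, the triangle inequality completes the proof. ∎
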